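# Approximation Algorithms for Subset and Single-Sink Connectivity with Unreliable Terminals

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *subset k-connectivity problem* we are given an undirected graph with edge costs and a set $T$ of terminals. We seek a cheapest subgraph in which the surviving terminals stay connected after any $k-1$ failures. If terminals never fail, this is a case of element connectivity, and iterative rounding gives a 2-approximation for every $k$. If all terminals may fail, the problem is hard to approximate within a power of $k$.

We show that the price of terminal failures is governed by the number of terminals that fail, whatever the value of $k$. Assume that the set-pair linear program for the problem in which every terminal may fail is feasible. We give a randomized algorithm whose output survives any $k-1$ failures of edges and vertices that include at most $q$ terminals. Its expected cost is at most $2(q+1)^2$ times the value of that program.

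When vertices have capacities and every terminal can relay $k/p$ paths, we obtain a randomized $2p^2$-approximation for the subset problem and an $O(p\log p)$-approximation for the single-sink problem with common requirement $k$. Relative to the linear program, the subset bounds are tight up to a constant factor, and the single-sink bound up to $O(\log p)$. The choice of benchmark matters: finding the cheapest network that tolerates just one terminal failure is as hard as set cover. We do not obtain such bounds for arbitrary pairwise requirements.

## 1 Introduction

In the vertex connectivity survivable network design problem (VC-SNDP), each pair of vertices $i,j$ asks for $r_{ij}$ internally disjoint paths, and we must buy a cheapest set of edges that provides them. In the element connectivity problem (ELC), only terminals have requirements, and paths may share terminals but no other vertex or edge. Fleischer, Jain and Williamson [8] gave a 2-approximation algorithm for ELC. They also showed that their rounding theorem fails for VC-SNDP.

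Element connectivity models a network whose routers and links are fragile and whose hosts are robust. It is motivated by the observation that host failures are uncommon, but it assumes that they never happen. Vertex connectivity goes to the other extreme and allows every failure to be a host failure. This raises a natural question: does a constant factor survive, for arbitrarily large requirements, if only a few hosts fail?

We study this question for two standard problems. In the *subset* problem, every two terminals require connectivity $k$. In the *single-sink* problem, every terminal requires connectivity $k$ to one sink. We limit the role of terminals in two ways:

- We bound the number $q$ of terminals that fail together.
- We give vertices capacities, and assume that each terminal can relay at least $k/p$ paths.

The choices $q=0$ and $p=1$ give element connectivity. The choices $q=k-1$ and $p=k$ include vertex connectivity.

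### 1.1 Related Work

The algorithm of [8] extends Jain's 2-approximation for edge connectivity [12]. For VC-SNDP with maximum requirement $k$, Chuzhoy and Khanna [6] give an $O(k^3\log|T|)$-approximation. They solve element connectivity problems on many random subsets of the terminals. Applied to failure sets with at most $q$ terminals, their argument gives a factor $O(q^3\log|T|)$, or $O(q^2\log|T|)$ for a single sink.

The logarithm is inherent in their scheme, even for $q=1$. For any three terminals, some subset must contain the first two and not the third. Distinct terminals therefore have distinct membership patterns, so at least $\log_2|T|$ subsets are needed.

For the single-sink problem, Chuzhoy and Khanna [5] obtained ratio $O(k\log|T|)$ with a greedy algorithm; see also Chekuri and Korula [3]. Nutov [15] improved this to $O(k\log k)$. Laekhanukit [14] and Nutov [16] obtained bounds of a similar order for the subset problem when $|T|\ge 2k$. With fewer terminals, the known ratio is $O(k^2)$. Both problems are hard to approximate within $k^{\epsilon}$ for some $\epsilon>0$ [4]. When every vertex is a terminal, Belgi and Nutov [1] recently obtained a constant ratio. Chekuri and Jain [2] study related models in which the failures of safe and unsafe edges are counted differently.

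We use three ideas from this literature.

1. Treating only a subset of the terminals as reliable is due to Chuzhoy and Khanna [6].
2. Bounding the total cost of joining each terminal to the others, and processing terminals in random order, comes from [3, 5]. Our Theorem 3.1 is a fractional, capacitated version of that bound, and its proof follows [3].
3. Solving a problem on a random sample and then attaching the other demands one at a time is the sample-and-augment method of Gupta, Kumar, Pál and Roughgarden [10]. Gupta, Krishnaswamy and Ravi [9] use it for edge connectivity.

### 1.2 Our Contribution

Let $z^*$ be the value of the set-pair relaxation of the subset problem in which every vertex may fail. Throughout, we assume that this relaxation is feasible.

Our first result is a network of expected cost at most $2(q+1)^2z^*$ that tolerates $q$ terminal failures (Theorem 3.3). The factor depends neither on $k$ nor on the size of the graph. For $q=0$ it is the factor 2 of [8]. We split the terminals into $q+1$ *disjoint* classes, so that every failure set misses a whole class. This removes the union bound over failure sets used in [6].

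When every terminal has capacity at least $k/p$, the same algorithm is a true $2p^2$-approximation. A second algorithm improves this to
$$O(p\log p+p^3/|T|)$$
for the subset problem, and to $O(p\log p)$ for the single-sink problem (Theorem 3.5). These ratios are constant for every fixed $p$, however large $k$ is. As far as we know, no such bound was available for these problems once terminal capacities can restrict a solution.

We complement these results with lower bounds. Relative to $z^*$, no factor below $(q+1)(q+2)/2$ is possible for $q$ failures. In the capacitated model, the integrality gap is at least $p(p-1)/2$ for the subset problem and $p-1$ for the single-sink problem. Finally, if the benchmark is the cheapest network that tolerates $q$ terminal failures, then even the case $q=1$ is as hard as set cover.

The results have two limitations. We have not been able to treat arbitrary requirements $r_{ij}$. Also, with unit capacities and $p=k$, our ratios do not improve the known ones. What is new is that $k$ can be replaced by $p$.

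Section 2 fixes notation and states the two results that we use. Section 3 gives the formulations, the main theorems and the first algorithm. Section 4 proves the bound on attachment costs. Section 5 treats many terminals and a single sink. Section 6 discusses implementation, and Section 7 gives the lower bounds.

## 2 Preliminaries

Let $G=(V,E)$ be an undirected graph without loops; parallel edges are allowed. Each edge has a cost $c(e)\ge0$, and each vertex has a positive integer capacity $b(v)$. We write $b(X)=\sum_{v\in X}b(v)$ and $c\cdot x=\sum_e c(e)x(e)$.

A *set pair* $(S,S')$ consists of two disjoint subsets of $V$, called its *sides*. Its *boundary* is $\Gamma(S,S')=V-S-S'$. Let $\delta(S,S')$ be the set of edges between the sides, and let $x(S,S')=\sum_{e\in\delta(S,S')}x(e)$.

Fix a positive integer $k$. A vector $x\in[0,1]^E$ *satisfies* $(S,S')$ if
$$x(S,S')+b(\Gamma(S,S'))\ \ge\ k. \tag{1}$$
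An edge set satisfies the pair if its characteristic vector does. This notion is symmetric in the two sides and is preserved when edges are added.

**Theorem 2.1 (Fleischer, Jain and Williamson [8])** *Let $U\subseteq V$. Suppose that $x\in[0,1]^E$ satisfies every set pair whose boundary avoids $U$ and whose sides both meet $U$. Then we can find in polynomial time an edge set of cost at most $2\,c\cdot x$ that satisfies all these pairs.*

In [8] this is stated for $b\equiv1$; see Theorems 3.6 and 3.10, Corollary 3.12 and Section 6 there. The only property of $|\Gamma(S,S')|$ used is that it satisfies the two-submodular inequalities with equality. This holds for each vertex separately, and hence also for $b(\Gamma(S,S'))$. The separation oracle remains a maximum flow computation.

A vertex set $U$ is *$\ell$-element-connected* in a graph if every two of its vertices are joined by $\ell$ paths that share no edge and no vertex outside $U$.

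**Theorem 2.2 (Hind and Oellermann [11]; see also [3])** *Let $U$ be $\ell$-element-connected in a graph $H$, and let $e$ be an edge with neither end in $U$. Then $U$ is $\ell$-element-connected in at least one of $H-e$ and $H/e$.*

## 3 Connectivity with Unreliable Terminals

### 3.1 Formulations

Let $T\subseteq V$ be the set of terminals, and put $t=|T|\ge2$. A set pair is *separating* if each side contains a terminal. We use the linear program

$$
\begin{array}{lll}
\min & c\cdot x\\
\text{s.t.} & x(S,S')\ \ge\ k-b(\Gamma(S,S')), & \text{for all separating }(S,S'),\\
& 0\le x(e)\le1, & \text{for all } e\in E.
\end{array}\qquad(\mathbf{LP})
$$

Let $x^*$ be a rational optimal solution, and let $z^*$ be its value.

By the max-flow min-cut theorem, the integral solutions are exactly the edge sets in which every two terminals are joined by $k$ edge-disjoint paths, with each other vertex $v$ on at most $b(v)$ of them. We call this the *capacitated subset problem*. For $b\equiv1$ it is subset $k$-connectivity.

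The *capacitated single-sink problem* with sink $r\in T$ is the special case $b(r)=k$. Indeed, a pair with $r$ in its boundary is then satisfied automatically. Every other separating pair separates $r$ from some terminal.

We call an edge set *$q$-tolerant* if it satisfies every separating pair with at most $q$ terminals in its boundary. For $b\equiv1$ this has a direct meaning. Delete any set of at most $k-1$ edges and vertices that includes at most $q$ terminals. Then the remaining terminals are still connected.

### 3.2 Attaching a Terminal

Let $s\in T$, and let $U\subseteq T-s$ be nonempty. A *$k$-flow from $s$ to $U$* is a collection of weighted paths from $s$ to $U$ such that:

- the total weight is $k$;
- each edge carries weight at most 1;
- each vertex $v\notin U\cup\{s\}$ carries weight at most $b(v)$.

Terminals outside $U\cup\{s\}$ are subject to their capacities, while those in $U$ are not. Such a flow exists because $(\mathbf{LP})$ is feasible.

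Let $\varphi(s,U)$ be the minimum cost of such a flow. By the integrality of minimum-cost flows, the minimum is attained by $k$ edge-disjoint paths. Let $P(s,U)$ be their edge set. Then
$$P(s,U)\ \text{satisfies every set pair with } s\in S \text{ and } U\subseteq S'. \tag{2}$$
This is because each path uses an edge of $\delta(S,S')$ or a boundary vertex, and the boundary avoids $U\cup\{s\}$.

We prove the following theorem in Section 4.

**Theorem 3.1** *For every $U\subseteq T$ with $|U|\ge2$, we have $\sum_{s\in U}\varphi(s,U-s)\le2z^*$.*

**Corollary 3.2** *Let $1\le h<t$. Choose $s\in T$ uniformly at random, and then a uniformly random $h$-element subset $U$ of $T-s$. Then*
$$\mathbb E\,\varphi(s,U)\le\frac{2z^*}{h+1}.$$

**Proof:** Conditioned on the set $U\cup\{s\}$, the terminal $s$ is uniform among its $h+1$ members. Apply Theorem 3.1 to this set. ■

### 3.3 Approximation Algorithms

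The boundary of a separating pair contains at most $t-2$ terminals, so we may assume that $q\le t-2$. The algorithm is as follows.

1. Partition $T$ uniformly at random into $q+1$ *classes* whose sizes differ by at most one.
2. For each class $U$, buy the edge set $F_U$ given by Theorem 2.1.
3. For each class $U$ and each $s\in T-U$, buy $P(s,U)$.

**Theorem 3.3** *If $(\mathbf{LP})$ is feasible, the algorithm always returns a $q$-tolerant edge set. Its expected cost is at most $2(q+1)^2z^*$.*

**Proof:** Let $(S,S')$ be a separating pair with at most $q$ terminals in its boundary. There are $q+1$ disjoint nonempty classes, so some class $U$ avoids the boundary. If both sides meet $U$, then $F_U$ satisfies the pair. Otherwise we may assume that $U\subseteq S'$. The side $S$ contains a terminal $s\notin U$, and $P(s,U)$ satisfies the pair by (2).

We now bound the cost for one class $U$, of size $h$. The vector $x^*$ meets the hypothesis of Theorem 2.1, so $c(F_U)\le2z^*$.

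Since $h\ge\lfloor t/(q+1)\rfloor$, we have $(q+1)(h+1)\ge t+1$. Equivalently, $t-h\le q(h+1)$. The class is a uniformly random $h$-element set. By Corollary 3.2, step 3 spends on it at most
$$(t-h)\,\frac{2z^*}{h+1}\ \le\ 2qz^*$$
in expectation. Summing $2(q+1)z^*$ over the $q+1$ classes proves the theorem. ■

### 3.4 Implications for Capacities and Connectivity Types

Suppose that $p$ is a positive integer and $b(v)\ge k/p$ for every terminal $v$. A pair with at least $p$ terminals in its boundary is then satisfied even by the empty edge set. Thus a $(p-1)$-tolerant set is an integral solution to $(\mathbf{LP})$.

**Corollary 3.4** *If every terminal has capacity at least $k/p$, there is a randomized $2p^2$-approximation algorithm for the capacitated subset problem. The guarantee holds relative to $z^*$.*

Nonterminals may have arbitrary capacities here. In Section 5 we prove a stronger bound for instances with many terminals.

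**Theorem 3.5** *Suppose that $(\mathbf{LP})$ is feasible and every terminal has capacity at least $k/p$. A randomized polynomial-time algorithm finds an integral solution of expected cost at most*
$$\left(8p\ln p+8p+\frac{4p^3}{t}\right)z^*.$$
*For the single-sink problem, the expected cost can be made at most $(8p\ln p+12p)z^*$.*

These results extend to *connectivity types*, where $r_{ij}=\min\{r_i,r_j\}$, at the price of a factor $L$ equal to the number of distinct positive types. For each such value $\rho$, apply the relevant theorem with $k=\rho$ and terminal set $\{v:r_v\ge\rho\}$, provided that this set has at least two members. A fractional solution for the instance with types is feasible for each of these subproblems. The union of their solutions serves every pair.

## 4 Proof of Theorem 3.1

We repeat the statement.

**Theorem 3.1** *For every $U\subseteq T$ with $|U|\ge2$, we have $\sum_{s\in U}\varphi(s,U-s)\le2z^*$.*

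We turn $x^*$ into an integral graph, use Theorem 2.2 to find disjoint trees in it, and route flows along those trees. This graph is used only in the analysis.

Let $M$ be a positive integer such that $Mx^*$ is integral. Construct a graph $H$ as follows.

- Each vertex of $U$ has one copy, namely itself.
- Each vertex $v\notin U$ has $Mb(v)$ copies.
- Each edge $e=uv$ gives rise to $Mx^*(e)$ *links*. A link is an edge of cost $c(e)$ between two new vertices. One of these is joined to every copy of $u$, and the other to every copy of $v$, by edges of cost zero.

The total cost of $H$ is $Mz^*$, and no edge of $H$ joins two vertices of $U$.

**Lemma 4.1** *The set $U$ is $Mk$-element-connected in $H$.*

**Proof:** Fix distinct $s,s'\in U$. In $G$, give edge $e$ capacity $Mx^*(e)$ and each vertex $v\notin U$ capacity $Mb(v)$. Leave the vertices of $U$ uncapacitated. By (1), every $s$–$s'$ cut has capacity at least $Mk$.

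There are therefore $Mk$ paths from $s$ to $s'$ that together respect these capacities. Assign a distinct link to each use of an edge, and a distinct copy to each use of a vertex outside $U$. The resulting paths in $H$ share no edge and no vertex outside $U$. ■

**Lemma 4.2** *For each $s\in U$ there are $Mk$ paths in $H$ from $s$ to $U-s$, all of whose internal vertices are distinct and lie outside $U$. These paths can be chosen so that their total cost, summed over all $s\in U$, is at most $2Mz^*$.*

**Proof:** Apply Theorem 2.2 repeatedly, discarding loops, until every edge has an end in $U$. Call the resulting graph $H'$. It is bipartite with $U$ as one side, and $U$ is still $Mk$-element-connected in it. Each vertex $w\notin U$ of $H'$ arises by contracting a tree $Q_w$ of $H-U$. These trees are vertex-disjoint.

Call $w$ *useful* if it has at least two distinct neighbors in $U$. Each $s\in U$ has at least $Mk$ useful neighbors. To see this, take $Mk$ element-disjoint simple paths from $s$ to another vertex of $U$, and consider their second vertices.

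For each useful $w$, extend $Q_w$ by one edge to each neighbor of $w$ in $U$. These neighbors are leaves of the extended tree. Walk once around this tree, traversing every edge twice. The walk orders the leaves in $U$ cyclically. Give each such leaf the tree path to the next one. Together, these paths use each tree edge at most twice.

The extended trees are edge-disjoint and meet only in $U$. Hence the total cost is at most $2c(H)=2Mz^*$. Each $s\in U$ receives at least $Mk$ paths, all from different trees. Keep any $Mk$ of them. ■

**Proof of Theorem 3.1:** Fix $s\in U$ and take its paths from Lemma 4.2. Replace each link by the edge of $G$ that it represents. Each path becomes a walk of the same cost from $s$ to $U-s$, which we shorten to a path.

The original paths are internally disjoint, so an edge $e$ is used at most $Mx^*(e)\le M$ times. A path that passes through a vertex $v\notin U$ used one of the copies of $v$ in $H$. Hence at most $Mb(v)$ of the paths pass through $v$.

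Giving each path weight $1/M$ yields a $k$-flow from $s$ to $U-s$. Its cost is at least $\varphi(s,U-s)$. Summing over $s$ and applying Lemma 4.2 completes the proof. ■

## 5 Many Terminals and a Single Sink

In this section every terminal has capacity at least $k/p$. The quadratic term in Theorem 3.3 comes from attaching every terminal to every class. We first buy edges that make it enough to attach about one terminal in $p$.

### 5.1 Fans

A *fan* from $s$ to $U$ is a $k$-flow from $s$ to $U$ in which the vertices of $U$ also respect their capacities, counting the paths that end at them. Let $\psi(s,U)$ be the minimum cost of a fan.

Join $U$ to a new sink by edges of unlimited capacity. The max-flow min-cut theorem shows that $y\in[0,1]^E$ supports a fan if and only if it satisfies every set pair with
$$s\in S\quad\text{and}\quad S\cap U=\emptyset. \tag{3}$$
By the integrality of minimum-cost flows, there is then an edge set of cost $\psi(s,U)\le c\cdot y$ that satisfies all these pairs.

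The next lemma uses this integrality in place of a union bound. It suffices for a random flow to satisfy each single pair with probability one half.

**Lemma 5.1** *Let $s\in T$, let $U\subseteq T-s$ with $|U|\ge2p$, and put $h=\lfloor|U|/(2p)\rfloor$. Let $W$ be a uniformly random $h$-element subset of $U$. Then a fan from $s$ to $U$ exists, and*
$$\psi(s,U)\le2\,\mathbb E\,\varphi(s,W).$$

**Proof:** Define
$$y(e)=\min\{1,\ 2\Pr[e\in P(s,W)]\}.$$
Then $c\cdot y\le2\,\mathbb E\,\varphi(s,W)$. It remains to show that $y$ satisfies each pair of the form (3).

Fix such a pair, with boundary $\Gamma$. We may assume that $b(\Gamma)<k$, and hence that $|\Gamma\cap U|<p$. Let $\mathcal A$ be the event $W\cap\Gamma=\emptyset$. Then
$$\Pr[\mathcal A]\ \ge\ 1-\frac{ph}{|U|}\ \ge\ \frac12.$$

On $\mathcal A$ we have $W\subseteq S'$, so $P(s,W)$ satisfies the pair by (2). By averaging, so does the vector
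$$y'(e)=\Pr[e\in P(s,W)\mid\mathcal A].$$
Each $y'(e)$ is at most 1 and at most $2\Pr[e\in P(s,W)]$. Thus $y\ge y'$, and $y$ satisfies the pair. ■

**Corollary 5.2** *Let $2p\le i<t$. Choose $s\in T$ uniformly at random, and then a uniformly random $i$-element subset $U$ of $T-s$. Then $\mathbb E\,\psi(s,U)\le8pz^*/i$.*

**Proof:** The set $W$ in Lemma 5.1 is then a uniformly random $h$-element subset of $T-s$. Moreover, $h+1>i/(2p)$. Apply Corollary 3.2. ■

### 5.2 Proof of Theorem 3.5

If $t\le2p$, then $4p^3/t\ge2p^2$, and Corollary 3.4 gives the first bound. So assume that $t>2p$, and put
$$m=\max\{2p,\lceil t/p\rceil\}.$$
The algorithm is as follows.

1. Order the terminals uniformly at random as $s_1,\dots,s_t$. For each $j>m$, buy a minimum-cost integral fan from $s_j$ to $\{s_1,\dots,s_{j-1}\}$. Put $T_0=\{s_1,\dots,s_m\}$.
2. Independently, partition $T$ uniformly at random into $p$ classes whose sizes differ by at most one. Buy $F_U$ for each class $U$.
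3. For each class $U$ and each $s\in T_0-U$, buy $P(s,U)$.

*Feasibility.* Let $(S,S')$ be a separating pair. We may assume that its boundary contains fewer than $p$ terminals. Then some class $U$ avoids the boundary. If both sides meet $U$, then $F_U$ satisfies the pair.

Otherwise we may assume that $U\subseteq S'$. Let $s_j$ be the earliest terminal in $S$. If $j>m$, the pair has the form (3) for the fan bought for $s_j$, and that fan satisfies it. If $j\le m$, then $s_j\in T_0-U$, and $P(s_j,U)$ satisfies it.

*Cost.* By Corollary 5.2, the expected cost of step 1 is at most
$$8pz^*\sum_{i=m}^{t-1}\frac1i\ \le\ 8pz^*\left(\frac1m+\ln\frac tm\right)\ \le\ (4p+8p\ln p)\,z^*.$$
Step 2 costs at most $2pz^*$.

For step 3, fix $j\le m$ and a class $U$ of size $h$. Note that $h+1>t/p$. Conditioned on $s_j\notin U$, the pair $(s_j,U)$ has the distribution of Corollary 3.2. Its expected contribution is therefore at most $2pz^*/t$. There are $mp$ choices of $j$ and $U$, and $m\le2p+t/p$. Hence step 3 costs at most
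$$\frac{2p^2m}{t}\,z^*\ \le\ \left(\frac{4p^3}{t}+2p\right)z^*$$
in expectation. Adding the three bounds proves the first assertion.

*A single sink.* Add $p^2$ new terminals. Give each capacity $k$, and join it to the sink by $k$ parallel edges of cost zero. These pendant terminals satisfy their own requirements for free and lie on no path between other terminals. So neither $z^*$ nor the problem changes. Now $t\ge p^2$, and the first assertion gives the second. ■

## 6 Implementation Issues

We may assume that $b(v)\le k$ and $p\le k$. Feasibility gives $k\le|E|$, so the padding in Section 5.2 has polynomial size.

The first algorithm calls the algorithm of [8] at most $q+1$ times and solves at most $qt$ minimum-cost flow problems. The second makes $p$ such calls and solves $O(t+p^2)$ flow problems. Vertex capacities are handled by splitting each vertex into an in-copy and an out-copy. Neither algorithm needs to solve $(\mathbf{LP})$ itself.

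Every run returns a solution with the stated connectivity; only its cost is random. If a guaranteed cost is wanted, compute $z^*$ by the ellipsoid method with a maximum flow separation oracle. Then repeat the algorithm until its cost is within $1+\epsilon$ of the stated bound. By Markov's inequality, the expected number of runs is at most $1+1/\epsilon$.

## 7 Examples and Counterexamples

We first show that the dependence on $q$ and $p$ is needed. The construction hides unwanted connections behind vertices that are already saturated by free paths. This padding idea is familiar from hardness proofs for vertex connectivity [4, 13].

**Theorem 7.1** *Let $\epsilon>0$.*

*(i) For each $q\ge1$ there is a feasible subset instance with $b\equiv1$ in which every $q$-tolerant edge set costs at least $\big((q+1)(q+2)/2-\epsilon\big)z^*$, and $z^*>0$.*

*(ii) For each $p\ge3$, the integrality gap of $(\mathbf{LP})$ over instances with terminal capacities at least $k/p$ is at least $p(p-1)/2$. For single-sink instances it is at least $p-1$.*

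**Proof:** Take $t\ge3$ terminals. Let $\mathcal P$ be the set of all pairs of terminals or, in the single-sink case, the set of pairs containing the sink. Put $D=|\mathcal P|$, and fix integers $\rho\ge2$ and $\beta\ge1$.

*Construction.* For each vector $a\in\{1,\dots,\rho\}^{\mathcal P}$, create an edge $e_a$ of cost 1 on two new vertices. All other edges will have cost zero.

For each $\pi\in\mathcal P$ and each $j\in\{1,\dots,\rho\}$, build a path between the two terminals of $\pi$, called a *route* of $\pi$. It traverses, in any order, all edges $e_a$ with $a_\pi=j$. It has one new vertex, called a *connector* of $\pi$, before the first such edge, between each two consecutive ones, and after the last. The $\rho$ routes of $\pi$ are internally disjoint. Let $N$ be the total number of connectors.

For each connector $w$ of $\pi$, add the following:

- an edge from $w$ to every terminal outside $\pi$;
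- a new *guard* vertex $g_w$, adjacent to $w$ and to both terminals of $\pi$.

Finally, join every two terminals by $\beta$ parallel edges, and put
$$k=(t-1)\beta+N+1.$$
Terminals have capacity $\beta$, except that the sink, if there is one, has capacity $k$. All other vertices have capacity 1.

*A fractional solution.* Give each edge $e_a$ value $1/\rho$ and every other edge value 1. For $\pi=\{s,s'\}\in\mathcal P$, send flow as follows.

- Send $\beta$ units directly, and $\beta$ units through each of the other $t-2$ terminals.
- For each connector $w$ of $\pi$, send one unit along $s,g_w,s'$.
- For each connector $w$ of another pair $\pi'$, send one unit through $w$. Use $s,w,s'$ if $\pi'$ is disjoint from $\pi$. If $s\in\pi'$, use $s,g_w,w,s'$. The case $s'\in\pi'$ is symmetric.
- Send $1/\rho$ units along each route of $\pi$.

This flow has value $k$ and respects all capacities. Hence $z^*\le\rho^{D-1}$.

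*Integral solutions.* Let $F$ be $(t-2)$-tolerant. We claim that, for each $\pi=\{s,s'\}\in\mathcal P$, the set $F$ contains all the edges $e_a$ of some route of $\pi$.

Suppose not. Let $\Gamma$ consist of the terminals outside $\pi$, the connectors of all other pairs, and the guards of the connectors of $\pi$. Then $b(\Gamma)=(t-2)\beta+N$.

In $G-\Gamma$, each remaining guard has degree at most one. The only $s$–$s'$ paths there are therefore the $\beta$ direct edges and the routes of $\pi$. Every route is broken in $F$. Thus there is a separating pair with boundary $\Gamma$ that is crossed by at most $\beta$ edges of $F$. The left side of (1) is at most $k-1$, a contradiction.

So for each $\pi$ there is a value $j_\pi$ such that $F$ contains every $e_a$ with $a_\pi=j_\pi$. Consequently,
$$c(F)\ge\rho^D-(\rho-1)^D.$$
This is positive, so $z^*>0$ by Theorem 3.3. As $\rho\to\infty$, its ratio to $\rho^{D-1}$ tends to $D$.

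For (i), take $t=q+2$ and $\beta=1$. For (ii), take $t=p$ and $\beta=N+1$, so that $k=p\beta$. ■

Theorem 3.3 compares its output with a network that tolerates all terminal failures. The next theorem shows that a constant factor against the cheapest $q$-tolerant network is not possible unless P = NP.

**Theorem 7.2** *For every $\epsilon>0$, it is NP-hard to approximate the minimum cost of a 1-tolerant edge set within $(1-\epsilon)\ln|T|$, even when $b\equiv1$.*

**Proof:** Take a set cover instance with elements $1,\dots,n$. Let $f\ge2$ be an upper bound on the number of sets containing any one element, and put $k=(n-1)f+2$. The terminals are $s,u_0,u_1,\dots,u_n$. Build the graph as follows.

- Join every two of $u_0,\dots,u_n$ by $k$ parallel edges.
- For each element $i$, create $f$ *ports*, each adjacent to $s$ and to $u_i$.
- For each set $A$, create a vertex $w_A$. For each $i\in A$, join $w_A$ to a port of $i$, using distinct ports for distinct sets.
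- For each set $A$, add the edge $w_Au_0$ with cost 1.

All other edges have cost zero, so we may assume that a solution contains them. We claim that a solution is 1-tolerant exactly when the sets $A$ whose edges $w_Au_0$ are bought form a cover.

Suppose that they form a cover. Consider at most $k-1$ failures that include at most one terminal. The surviving terminals among $u_0,\dots,u_n$ remain connected to one another. It suffices to show that $s$, if it survives, reaches one of them.

If none of $u_1,\dots,u_n$ fails, the ports give $nf\ge k$ paths from $s$ that share only surviving terminals. One of these paths survives.

If $u_i$ fails for some $i\ge1$, there are at most $k-2=(n-1)f$ other failures. The ports of the other elements give $(n-1)f$ paths. A chosen set $A$ containing $i$ gives one more, through a port of $i$ and $w_A$ to $u_0$. These paths again share only surviving terminals, so one of them survives.

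Conversely, suppose that $i$ is not covered. Delete $u_i$ and all ports of the other elements. This makes $k-1$ failures, exactly one of which is a terminal. Now $s$ reaches only the ports of $i$ and the vertices $w_A$ with $i\in A$. It is therefore separated from $u_0$.

The reduction preserves costs, and $|T|=n+2$. The theorem follows from the $(1-\epsilon)\ln n$ hardness of set cover, valid for every $\epsilon>0$ [7]. ■

The main question left open is whether a bound depending only on $q$, or only on $p$, holds for arbitrary pairwise requirements. Our proofs attach each terminal separately. This is affordable because, by Theorem 3.1, the attachments within a sample together use $x^*$ at most twice. We do not know a substitute for that theorem when different pairs have unrelated requirements.

## References

[1] A. Belgi and Z. Nutov. Constant-factor approximations for minimum-cost $k$-connected spanning subgraphs. arXiv:2612.09940, 2026.

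[2] C. Chekuri and R. Jain. Approximation algorithms for network design in non-uniform fault models. arXiv:2403.15547, 2024.

[3] C. Chekuri and N. Korula. A graph reduction step preserving element-connectivity and applications. In *Proc. ICALP*, 2009. arXiv:0902.2795.

[4] J. Cheriyan, B. Laekhanukit, G. Naves, and A. Vetta. Approximating rooted Steiner networks. In *Proc. SODA*, 2012.

[5] J. Chuzhoy and S. Khanna. Algorithms for single-source vertex connectivity. In *Proc. FOCS*, 2008.

[6] J. Chuzhoy and S. Khanna. An $O(k^3\log n)$-approximation algorithm for vertex-connectivity survivable network design. In *Proc. FOCS*, 2009. arXiv:0812.4442.

[7] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc. STOC*, 2014.

[8] L. Fleischer, K. Jain, and D. P. Williamson. Iterative rounding 2-approximation algorithms for minimum-cost vertex connectivity problems. *Journal of Computer and System Sciences*, 72(5):838–867, 2006. Theorem numbers refer to the manuscript of December 2003.

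[9] A. Gupta, R. Krishnaswamy, and R. Ravi. Online and stochastic survivable network design. In *Proc. STOC*, 2009.

[10] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden. Approximation via cost sharing: simpler and better approximation algorithms for network design. *Journal of the ACM*, 54(3), 2007.

[11] H. R. Hind and O. Oellermann. Menger-type results for three or more vertices. *Congressus Numerantium*, 113:179–204, 1996.

[12] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60, 2001.

[13] G. Kortsarz, R. Krauthgamer, and J. R. Lee. Hardness of approximation for vertex-connectivity network design problems. *SIAM Journal on Computing*, 33(3):704–720, 2004.

[14] B. Laekhanukit. An improved approximation algorithm for the minimum-cost subset $k$-connected subgraph problem. arXiv:1104.3923, 2011.

[15] Z. Nutov. Approximating minimum-cost connectivity problems via uncrossable bifamilies. *ACM Transactions on Algorithms*, 9(1), 2012.

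[16] Z. Nutov. Approximating subset $k$-connectivity problems. arXiv:1105.4250, 2011.
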